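# The Price Grid Is a Bandwidth: Posterior Asymptotics for the Proportional Hazards Model with Dense Discrete Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient Bayesian model for pricing on a grid gives the baseline hazard of a Cox model an independent gamma prior in every cell. We ask what the posterior does when there are $K\asymp n^\gamma$ prices with $\gamma>1/3$, so that $n$ purchase decisions cannot resolve neighboring cells. We show that it acts as a kernel smoother with bandwidth of order $\sqrt{K/n}$. For a smooth baseline and $1/3<\gamma<3/5$, the posterior at an interior price is asymptotically Gaussian, with variance exactly twice the sampling variance of its center. The regression coefficient satisfies an efficient Bernstein–von Mises theorem for $\gamma<1/2$ and carries an explicit bias of order $K/n$ beyond. For $\gamma>5/9$ the global convergence rate is exactly $(K/n)^{3/4}$. We also show that the cube-root rate stated by Kim, Choi and Chae (2025) fails under their assumptions for every $\gamma>1/3$, and that their regret bound fails for $\gamma>2/3$. Rescaling the prior restores the estimation rate and efficiency for every $\gamma$.

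## 1 Introduction

In contextual pricing, a seller sees a customer's features $X$, posts a price $P$, and learns only whether the customer buys. Under the Cox proportional hazards (PH) model, the purchase probability is $\exp\{-\Lambda(P)e^{X^\top\beta}\}$, where the cumulative hazard $\Lambda$ and the coefficient $\beta$ are unknown. Such observations are current status data.

Suppose that prices lie on a grid of $K\asymp n^\gamma$ points. Without covariates, the maximum likelihood estimator stops noticing the grid at $\gamma=1/3$: on any finer grid it has its usual cube-root limit [17]. Kim, Choi and Chae [12] put an independent $\mathrm{Gamma}(\alpha,\rho)$ prior on the hazard in each cell and built a pricing algorithm, BayesCoxCP, on the posterior. They state that the posterior saturates in the same way, with rate $\widetilde O(n^{-1/3})$ and regret $\widetilde O(T^{2/3})$ for all $\gamma\ge1/3$.

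Their prior, however, changes with the grid. Each new price adds an independent increment, so $\Lambda$ has prior variance of order $1/K$. A seller who moves from dollars to cents also multiplies the prior precision by one hundred. What does the posterior do with cells that are too fine for the data to resolve? We give four answers.

- **Rates.** For $\gamma>1/3$, the worst-case rate over $C^1$ baselines remains $\sqrt{K/n}$, up to logarithms. For every $C^2$ baseline, the cube-root bound holds if and only if $\gamma\le5/9$.
- **The regression coefficient.** Its posterior is the efficient Gaussian law shifted by an explicit multiple of $K/n$.
- **The baseline.** At an interior price the posterior is centered at a Laplace-kernel average of the scores. Its error is of order $(nK)^{-1/4}+K/n$, which is *smaller* than $n^{-1/3}$ for $1/3<\gamma<2/3$.
- **Regret.** BayesCoxCP has regret $\Omega(T^\gamma)$ unless its prior already guesses an optimal price for the baseline customer.

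**Table 1:** The posterior for fixed $(\alpha,\rho)$ and a $C^2$ baseline. Coverages are limits for 95% credible intervals. A zero assumes that the corresponding bias does not vanish.

| $\gamma$ | Global error | Coverage for $\beta$ | Coverage for $\Lambda(p)$ |
|---|---|---|---|
| $(1/3,1/2)$ | $\widetilde O(n^{-1/3})$ | 95% | 99.4% |
| $(1/2,5/9]$ | $\widetilde O(n^{-1/3})$ | 0 | 99.4% |
| $(5/9,3/5)$ | $\asymp n^{-3(1-\gamma)/4}$ | 0 | 99.4% |
| $(3/5,1)$ | $\asymp n^{-3(1-\gamma)/4}$ | 0 | 0 |
| $1$ | inconsistent | – | – |

Section 2 defines the model and prior. Section 3 describes the posterior, and Section 4 treats regret. All proofs are in the appendix.

### 1.1 Notation

Probabilities refer to the joint law of the data, generated under the truth, and a parameter $\theta$ drawn from the posterior. An event holds *whp* if this probability tends to one. "Convergence given the data" means weak convergence of conditional laws in probability. The constants $c,C$ and those in $\lesssim$ do not depend on $n$, and $\widetilde O$ hides powers of $\log n$. We write $\mathrm{TV}$ for the total variation of a function and $\Phi$ for the standard normal c.d.f. The dimension $d$ of $X$ is fixed.

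### 1.2 Related works

The closest work besides [12] is Chae [3]. Without covariates and with a Dirichlet prior, it gives an adaptive rate and a Bernstein–von Mises (BvM) theorem for sufficiently sparse grids. We know of no published posterior limit law in the dense regime studied here. Gelman [6] observed that seemingly flat priors on ordered sequences become highly informative as the grid is refined.

For the PH model with current status data, Huang [9] proved efficiency of maximum likelihood. Yang, Cheng and Dunson [19] prove BvM theorems for priors that are stable under shifts of the nuisance function. Bias caused by a nuisance prior is known from Castillo [1], and Rosa [15] gives a recent approach to semiparametric BvM theorems through Stein's method. Pointwise overcoverage is known for Brownian motion priors in regression [16] and for projection posteriors in monotone regression [4]. The rate $n^{-2/5}$, which appears below at $\gamma=3/5$, is also attained by explicit smoothing [8].

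Our proofs deform the *values* of $\Lambda$. Von Renesse and Sturm [14] established the corresponding quasi-invariance of the Dirichlet process. Murphy and van der Vaart [13] used such deformations as least favorable submodels. Obtaining a Laplace transform from a change of variables follows [2, 5] and, for ordered particles, Johansson [10]. We localize the deformation to shrinking windows and control the resulting nonlinear equation by a maximum principle.

## 2 Preliminaries

### 2.1 Basic setup

We observe i.i.d. $Z_i=(X_i,P_i,Y_i)$, $i\le n$, where $Y_i=1$ denotes a purchase. The price range has length one, and prices are measured from its lower end $p_{\min}>0$. The grid is $g_k=k/K$, $k=1,\dots,K$, with $K\asymp n^\gamma$ and $\gamma\in(0,1]$. In [12] the grid may stop less than one cell short of the upper end. This rescales prices by $1+O(1/K)$ and affects none of our estimates.

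### 2.2 Proportional hazards model

The parameter is $\theta=(\Lambda_1,\dots,\Lambda_K,\beta)$, and we put $\Lambda(p)=\Lambda_{\lceil Kp\rceil}$. The log-likelihood is $\ell_n(\theta)=\sum_i l(\Lambda(P_i),\beta;Z_i)$, where, with $z=ye^{X^\top\beta}$,
$$l(y,\beta;Z)=-Yz+(1-Y)\log(1-e^{-z}),\qquad \xi(y,\beta;Z):=y\,\partial_yl=-Yz+\frac{(1-Y)z}{e^z-1}.$$
Stars denote true values, and $\xi_i=\xi(\Lambda^*(P_i),\beta^*;Z_i)$. As in [12], with $\mathbb Q$ the law of $P$, the error is
$$\mathcal D=\|e^{-\Lambda}-e^{-\Lambda^*}\|_{L_2(\mathbb Q)}+|\beta-\beta^*|.$$

### 2.3 Prior

Let $\Lambda_k=K^{-1}\sum_{j\le k}\lambda_j$, where the $\lambda_j$ are independent gamma variables with shape $\alpha$ and rate $\rho$. We allow $\alpha$ and $\rho$ to depend on $n$, and define
$$M=\alpha K,\qquad \mu=M/n,\qquad h=\sqrt\mu .$$

**(P1)** $\alpha$ is bounded, $r=\rho/\alpha$ is fixed, and $M\asymp n^m$ for some $m\in[0,\gamma]$.

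**(P2)** Independently, $\beta$ has a continuous positive density on a compact cube $\mathcal B$ whose interior contains $\beta^*$.

The increments $\Delta_k=\Lambda_k-\Lambda_{k-1}$, with $\Lambda_0=0$, are thus $\mathrm{Gamma}(\alpha,rM)$. **The prior of [12] has fixed $(\alpha,\rho)$, which is the case $m=\gamma$.** Fixed $M$ gives the gamma process prior of Kalbfleisch [11] on the grid. Condition (P2) is the truncation used by BayesCoxCP.

## 3 Posterior asymptotics under the i.i.d. setup

**Assumptions.** Conditions (P1), (P2), (A1) and (A2) hold throughout this section. Condition (A3) is used where stated.

**(A1)** $\Lambda^*(0)>0$, and $\lambda^*=(\Lambda^*)'$ is continuous and positive on $[0,1]$.

**(A2)** $\mathbb P(P=g_k,X\in dx)\propto q(g_k,x)\,\nu(dx)$. The probability measure $\nu$ has bounded support and nonsingular covariance. The function $q(\cdot,x)$ is a density on $[0,1]$, bounded away from zero and with two bounded derivatives, uniformly in $x$.

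**(A3)** $\Lambda^*\in C^2[0,1]$.

Condition (A1) is the baseline assumption of [12], restricted to the price range. Uniform random pricing satisfies both (A2) and their design condition.

### 3.1 Convergence rates

Let $\delta_n=(\log n/n)^{1/3}$.

**Theorem 3.1 ($C^1$ baseline).**
*(i) $\mathcal D=O_P(\delta_n+\mu^{1/2})$.*
*(ii) There is a fixed $\Lambda^*$ satisfying (A1) such that, for every $m\in(1/3,1)$, whp $\mathcal D\ge c\mu^{1/2}/\log^4n$.*

**Theorem 3.2 ($C^2$ baseline).** *Assume (A3).*
*(i) $\mathcal D=O_P(\delta_n+\mu^{3/4})$.*
*(ii) If $m\in(1/3,1]$, then whp $\mathcal D\ge c\mu^{3/4}$.*

The second lower bound holds for *every* truth. It comes from a layer of width $h$ at the lowest price. At $m=1$ the posterior is inconsistent.

Theorem 3.2 of [12] states the rate $\delta_n$ for $m=\gamma\ge1/3$. The lower bounds contradict it for every $\gamma>1/3$. The truncation in (P2) is immaterial here, because a posterior with that rate would keep it after conditioning on $\mathcal B$. The gap in the proof is the use of their Lemma C.3. That lemma requires bounded gamma shapes, but it is applied to sums over blocks of about $K\delta_n$ cells, whose shapes diverge.

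### 3.2 The regression coefficient

With $z^*=\Lambda^*(p)e^{x^\top\beta^*}$, define
$$\omega(p,x)=\frac{q(p,x)\,z^{*2}}{e^{z^*}-1},\qquad w(p)=\frac{\int\omega\,d\nu}{\Lambda^*(p)^2},\qquad a(p)=\frac{\int x\,\omega\,d\nu}{\int\omega\,d\nu},\qquad H=\Lambda^*a .$$
The efficient information $I=\int_0^1\!\int(x-a)(x-a)^\top\omega\,d\nu\,dp$ is positive definite by (A2). Put
$$\widehat\beta_n=\beta^*+\frac1nI^{-1}\sum_i(X_i-a(P_i))\xi_i,\qquad B_\beta=I^{-1}\Big\{rH(1)-\int_0^1\frac{H'(p)}{\lambda^*(p)}dp\Big\}.$$
The central limit theorem gives $\sqrt n(\widehat\beta_n-\beta^*)\Rightarrow\mathcal N(0,I^{-1})$.

**Theorem 3.3.** *Assume (A3) and $m<1$. Then*
$$\beta=\widehat\beta_n+\mu B_\beta+n^{-1/2}G_n+o_P(n^{-1/2}+\mu),$$
*where $G_n\Rightarrow\mathcal N(0,I^{-1})$ given the data.*

For $m<1/2$ this is an efficient BvM theorem, whatever the value of $\gamma$. In particular it covers the gamma process prior. For $m>1/2$, credible intervals miss $\beta^*$ whp in every coordinate where $B_\beta$ is nonzero. If $a(1)\ne0$, then $B_\beta$ vanishes for at most one value of $r$.

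### 3.3 The baseline at an interior price

Fix $p_0\in(0,1)$. With $w,H,\lambda^*$ and $\lambda^{*\prime}$ evaluated at $p_0$, define
$$b=\sqrt{\mu/w},\qquad \sigma_n^2=\frac{\lambda^*}{2\sqrt{wnM}},\qquad B=\frac{\lambda^{*\prime}}{w\lambda^{*2}}-H^\top B_\beta,$$
$$W_n=\Big(\frac{\lambda^*}{nbw}\Big)^{1/2}\sum_i\exp\Big\{-\frac{|\Lambda^*(P_i)-\Lambda^*(p_0)|}{b}\Big\}\frac{\xi_i}{\Lambda^*(P_i)} .$$

**Theorem 3.4.** *Assume (A3) and $1/3<m<1$. Then $W_n\Rightarrow\mathcal N(0,1)$, and the following hold.*

*(i) If $m\le3/5$, then in probability*
$$\sup_x\Big|\Pi\Big(\frac{\Lambda(p_0)-\Lambda^*(p_0)-\mu B}{\sigma_n}\le x\ \Big|\ \text{data}\Big)-\Phi\Big(x-\frac{W_n}{\sqrt2}\Big)\Big|\to0 .$$

*(ii) If $m>3/5$, then $(\Lambda(p_0)-\Lambda^*(p_0))/\mu\to B$ in probability.*

The statistic $W_n$ is a Laplace-kernel average with bandwidth of order $h$. For $1/3<m<3/5$, the equal-tailed interval of credibility $2\Phi(z)-1$ has limiting coverage
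$$2\Phi(\sqrt2\,z)-1,$$
regardless of the truth, the design and $\alpha$. An 83.4% credible interval is therefore an asymptotic 95% confidence interval. Its length is of order $(nM)^{-1/4}$, which is smaller than $n^{-1/3}$. At $m=3/5$ the posterior median converges at rate $n^{-2/5}$.

## 4 Regret analysis

BayesCoxCP [12, Algorithm 1] uses fixed $(\alpha,\rho)$ and $K\asymp T^\gamma$ prices over a horizon $T$. It runs in epochs of doubling length. In each epoch it computes the posterior means of $e^{-\Lambda}$ and $\beta\in\mathcal B$ from the previous epoch's data. It then posts the plug-in optimal price, except with an exploration probability that tends to zero with the epoch index, uniformly in $K$. Contexts are i.i.d. from $\nu$, and the regret $R(T)$ is measured against the best grid price for each context.

Let $p^\circ$ be the unique maximizer of $(p_{\min}+p)e^{-p/r}$ on $[0,1]$. This is the prior's recommendation for a customer with $X=0$.

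**Theorem 4.1.** *Assume (A1) and that $\nu$ has bounded support containing $0$. If $p^\circ$ does not maximize $(p_{\min}+p)e^{-\Lambda^*(p)}$, then $R(T)\ge cT^\gamma$ with probability tending to one.*

This contradicts Theorem 5.2 of [12] for $\gamma>2/3$, and it gives linear regret at $\gamma=1$. For an instance satisfying all their assumptions, take prices in $[1,2]$, $X$ uniform on $[-1,1]$, $\lambda^*\equiv2^{-1/2}$ and $\beta^*=\frac12\log2$. The optimal price $2^{(1-X)/2}$ is unique and has a density bounded below on $[1,2]$. With $\alpha=\rho$, the prior recommends price $1$ at $X=0$, where the optimum is $\sqrt2$.

The experiments of [12] use $\alpha=10^{-5}$ and $K\le30000$, so $M\le0.3$ and these effects are negligible there. Our results support such a choice: taking $\alpha,\rho\propto1/K$ gives the rate $\delta_n$ and, under (A3), efficient inference on $\beta$ for every $\gamma$. We do not prove a regret upper bound for the rescaled prior, since the designs that the algorithm generates need not satisfy (A2). We also leave open whether the original regret bound holds for $1/3<\gamma\le2/3$.

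# Appendix

The upper bounds in Section 3.1 follow from matching estimates of prior mass. The other results of Section 3 rest on the change of variables in Lemma C.1 and its consequence, Lemma C.4. Appendix C uses only the notation below and can be read first.

We work with the inverse of $\Lambda$. Let $N(y)=K^{-1}\#\{k\ge1:\Lambda_k\le y\}$, so that
$$\Lambda(p)\le y\iff p\le N(y).\tag{1}$$
Let $N^*$ be the inverse of $\Lambda^*$, extended by $0$ and $1$, and put $D=N-N^*$. Write $N[E]$ for the $dN$-mass of $E$.

With $u_k=\Lambda_k-\Lambda^*(g_k)$ and $\|u\|^2=K^{-1}\sum u_k^2$, we have $\mathcal D\asymp\||u|\wedge1\|+|\beta-\beta^*|$. For $p$ strictly between $N(y)$ and $N^*(y)$, monotonicity gives $|u_{\lceil Kp\rceil}|\ge c(|p-N^*(y)|-1/K)$. Hence
$$\|D\|_\infty\lesssim\mathcal D^{2/3}+1/K.\tag{2}$$

The function $\xi$ is smooth on $y\ge0$, and each of its partial derivatives is $O(1+y)$ for bounded $\beta$. Its conditional mean is $z(e^{-z}-e^{-z^*})/(1-e^{-z})$. Taylor's formula gives
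$$
\begin{aligned}
q(p,x)\,\mathbb E[\xi(y,\beta;Z)\mid x,p]={}&-\omega(p,x)\Big\{\frac{y-\Lambda^*(p)}{\Lambda^*(p)}+x^\top(\beta-\beta^*)\Big\}\\
&+O\big((1+y)\{|y-\Lambda^*(p)|^2+|\beta-\beta^*|^2\}\big).
\end{aligned}\tag{3}
$$

Let $\mathbb E_Z$ integrate over a new observation with $\theta$ fixed. For a Lipschitz function $0\le\psi\le1$ supported in $E\subset[\Lambda^*(0)/2,\Lambda^*(1)]$, define
$$U(\psi)=\mu\int\psi'\,dN+\mathbb E_Z\big[\psi(\Lambda(P))\,\partial_yl(\Lambda(P),\beta;Z)\big].\tag{4}$$
By (3) and the Cauchy–Schwarz inequality, the second term is $O(\sqrt{N[E]}\,\mathcal D)$. Lemma C.4 says that the two terms nearly cancel under the posterior. A *tent* is a piecewise linear function that rises from $0$ to $1$ and returns to $0$. Almost surely, no $\Lambda_k$ equals a knot of the test functions below.

## A Proofs for Section 3

### A.1 Upper bounds in Theorems 3.1 and 3.2

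Since $\mathcal D$ is bounded, assume $m<1$. Let $d_H$ be the Hellinger distance from the truth for one observation. We use the following special case of [7, Theorem 1 and Lemma 1]. Let $\epsilon\to0$ with $n\epsilon^3\gtrsim1$. Suppose that the model has Hellinger entropy $O(1/x)$ at radius $x$, and that the first two moments of the log-likelihood ratio are $O(\epsilon^2)$ on a set $\Theta_0$.

- **(a)** If for each $c>0$ there is $C$ such that $\Pi(d_H\le s)\le\Pi(\Theta_0)e^{cns^2}$ for all $s\ge C\epsilon$ and large $n$, then $d_H=O_P(\epsilon)$.
- **(b)** A set of prior mass at most $\Pi(\Theta_0)e^{-Cn\epsilon^2}$, with $C$ large enough, has posterior mass $o_P(1)$.

**Distance and entropy.** Put $\eta=\log z$. The squared Hellinger distance between the Bernoulli laws at $\eta$ and at a bounded $\eta^*$ is of order $1\wedge(\eta-\eta^*)^2$. For bounded $v$, (A2) gives $\int1\wedge(t+x^\top v)^2d\nu\asymp(1\wedge t^2)+|v|^2$. Thus $d_H\asymp\mathcal D$.

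The square roots of the Bernoulli probabilities have $\eta$-derivatives $O(e^{-|\eta|/2})$. The model is therefore Hellinger-Lipschitz in $\beta$ and, with respect to $\|\cdot\|$, in the bounded monotone function $p\mapsto\int_{-\infty}^{\log\Lambda(p)}e^{-|t|/2}dt$. Bounded monotone functions have $L_2$ entropy $O(1/x)$ [18, Theorem 2.7.5].

**Prior mass from below.** Split the indices into $O(1/\delta_n)$ consecutive blocks. The first is $\{1\}$, and each of the others is a singleton or has at most $K\delta_n$ elements. Let block $j$ have $Ks_j$ elements and true increment $x_j$, with $x_1=\Lambda^*(g_1)$. Let $\Theta_0$ require that each block increment lie in $[x_j,(1+1/n)x_j]$ and that $|\beta-\beta^*|\le\delta_n$. On $\Theta_0$ we have $\max_k|u_k|\lesssim\delta_n$, so the moment condition holds.

The $j$th increment is $\mathrm{Gamma}(Ms_j,rM)$, and $Ms_j\gtrsim1/n$. Since $\Gamma(t)\le3(t/e)^t(1\vee t^{-1})$, its constraint has log-probability at least
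$$M\{s_j\log(rx_j/s_j)+s_j-rx_j\}-C\log n .$$
By Jensen's inequality, $s_j\log(x_j/s_j)$ is at least the integral of $\log\lambda^*$ over the block. Summing gives
$$\log\Pi(\Theta_0)\ge-M\mathcal R-Cn\delta_n^2,\qquad \mathcal R=r\Lambda^*(1)-1-\int_0^1\log(r\lambda^*).\tag{5}$$
Part (a) with $\epsilon=\delta_n+h$ and the trivial bound $\Pi\le1$ proves Theorem 3.1(i).

**Prior mass from above.** Assume (A3). Let $\delta_n\le s\le s_0$ with $s_0$ a small constant, and put $t=s^{2/3}+1/K$. Let $f_k$ be the average over cell $k$ of
$$f(p)=\min\{1,\,p/t,\,(1-p)/t\}/\lambda^*(p).$$
Under the prior, Jensen's inequality gives
$$\mathbb E\exp\Big\{M\sum_k(r-f_k)\Delta_k\Big\}=\prod_k(r/f_k)^\alpha\le\exp\Big\{M\int_0^1\log(r\lambda^*)+2Mt\Big\}.\tag{6}$$

Suppose $\mathcal D\le s$. Truncate $\Lambda$ at $\Lambda^*(1)+1$, and mark the truncated quantities with a tilde. The affected cells lie in $[1-Cs^2,1]$, where $f_k\le r$. Truncation therefore cannot increase the sum in (6). Moreover $\|\tilde u\|\lesssim s$. With $f_{K+1}=0$, summation by parts gives
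$$\sum_kf_k\tilde\Delta_k\le f_1\Lambda^*(0)+1+\frac CK+\sum_k(f_k-f_{k+1})\tilde u_k\le1+Ct+\frac C{Kt}.$$
Here we used $K\sum_k(f_k-f_{k+1})^2\lesssim1/t$ and $s/\sqrt t\le t$. For $x\le1$, Markov's inequality and (5) now yield
$$\Pi\big(\mathcal D\le s,\ \Lambda_K\ge\Lambda^*(1)+x\big)\le\Pi(\Theta_0)\exp\{-rMx+CMs^{2/3}+Cn\delta_n^2\}.\tag{7}$$

By monotonicity, $\mathcal D\le s$ forces $\Lambda_K\ge\Lambda^*(1)-Cs^{2/3}$. So (7) with $x=-Cs^{2/3}$ bounds $\Pi(\mathcal D\le s)$. Put
$$\epsilon_n=\delta_n+\mu^{3/4}.$$
For $s\ge C'\epsilon_n$ we have $Ms^{2/3}\le C'^{-4/3}ns^2$, which verifies (a) for $s\le s_0$. For $s>s_0$, use $\Pi(\Theta_0)=e^{-o(n)}$. This proves Theorem 3.2(i). ∎

If $1/3<m<1$, then $n\epsilon_n^2=o(M)$. Applying (b) and (7) with $s=\epsilon_n\log n$ and a fixed small $x>0$, we also obtain
$$\Lambda_K\to\Lambda^*(1)\quad\text{in probability.}\tag{8}$$

### A.2 Lower bounds in Theorems 3.1 and 3.2

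Both proofs use that $nh^3$ and $Kh$ grow polynomially when $m>1/3$.

**Theorem 3.2(ii).** Put $y_0=\Lambda^*(0)$. Let $\psi$ be the symmetric tent on $E=[y_0-s,y_0+s]$, where $s=c_0h$ and $c_0$ is small enough that $E\subset[y_0/2,\Lambda^*(1/2)]$.

Suppose $\mathcal D\le ch^{3/2}$. For small $c$, (2) gives $\Lambda_K>y_0+s$, $N[E]\lesssim h$ and
$$\int\psi'dN\le-\frac{N^*(y_0+s)}s+\frac{4\|D\|_\infty}s\le-\frac1{2\max\lambda^*}.$$
The second term of (4) is at most $Cch^2$. Hence $U(\psi)\le-c'h^2$ if $c$ is small. But Lemma C.4 gives $U(\psi)=\widetilde O(\sqrt{h/n})=o(h^2)$ outside an event of vanishing probability. ∎

**Theorem 3.1(ii).** Let $\Lambda^*$ have range $[1,2]$, with inverse determined by
$$N^{*\prime}(y)=1+\frac14\sum_{k\ge1}k^{-2}\sin(2\pi2^ky).$$
This derivative is continuous and positive, so (A1) holds.

Choose an integer $L$ with $s=2^{-L-1}\asymp h$, so that $L\asymp\log n$. Let $\psi_j$ be the symmetric tent of half-width $s$ centered at $1+2js$, for $j=1,\dots,1/(4s)$. In $\sum_j\int\psi_j'dN^*$, frequencies $k>L$ integrate to zero on each half-tent. Frequencies $k<L$ cancel in the sum over $j$. The frequency $k=L$ contributes $-1/(4\pi sL^2)$.

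Suppose $\mathcal D\le c^2sL^{-4}$. Then $\Lambda_K>7/4$ for large $n$. Computing the area between the two graphs gives $\int_0^2|D|\lesssim\mathcal D+1/K$. Monotonicity of $N$ gives
$$|D(y)|\le\tau^{-1}\int_{y-\tau}^{y+\tau}|D|+C\tau .$$
Take $\tau=csL^{-2}$. The sum of $|D|$ over the knots is then $O(cL^{-2})$, so $|\sum_j\int\psi_j'dD|\le Cc/(sL^2)$.

The second terms of (4) sum to $O(\mathcal D)$. For small $c$ we conclude that $\sum_jU(\psi_j)\le-c'hL^{-2}$. Outside an event of vanishing probability, Lemma C.4 and Cauchy–Schwarz bound the absolute value of this sum by $\widetilde O((nh)^{-1/2})=o(hL^{-2})$. This is a contradiction. ∎

### A.3 Proof of Theorem 3.3

Fix $v\in\mathbb R^d$. Apply Lemma C.1 with
$$t=n^{-1/2},\qquad \varphi(y)=-v^\top a(N^*(y)),\qquad\psi(y)=y\varphi(y).$$
By (A2) and (A3), $\psi'$ has bounded variation. Let $\Omega=\{\mathcal D\le\epsilon_n\log n,\ \Lambda_K\le\log^2n\}$. The map $\mathcal T_t$ moves $\beta$ and each $\log\Lambda_k$ by $O(n^{-1/2})$. So $\mathcal T_t\Omega$ contains the set with both bounds halved. Both sets hold whp by Theorem 3.2 and Lemma C.2.

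**A Gaussian statistic.** Put $\zeta_i=\varphi(\Lambda(P_i))+v^\top X_i$. The right side below is linear in $v$, and it defines a vector $\Sigma_n$:
$$\sqrt n\,v^\top\Sigma_n=\sum_i\zeta_i\,\xi(\Lambda(P_i),\beta;Z_i)+M\Big\{\int\psi'dN-r\psi(\Lambda_K)\Big\}.\tag{9}$$
Since $Mt^2\to0$, Taylor's formula gives, uniformly on $\Omega$,
$$\mathcal L_t=v^\top\Sigma_n+\frac1{2n}\sum_i\big(\zeta_i^2\,y\partial_y\xi-\varphi^2\xi\big)\big|_{y=\Lambda(P_i)}+o(1).$$
The last summands are $\widetilde O(1)$-Lipschitz in $(\Lambda(P_i),\beta)$. By (1) and Lemma C.3(a),
$$n^{-1}\sum_i|\Lambda(P_i)-\Lambda^*(P_i)|=\widetilde O(\|D\|_\infty+1/K),$$
which is polynomially small. We may thus evaluate the summands at the truth. The law of large numbers gives $\mathcal L_t=v^\top\Sigma_n-\frac12v^\top Iv+o_P(1)$ uniformly on $\Omega$. By the remark after Lemma C.1, $\Sigma_n\Rightarrow\mathcal N(0,I)$ given the data.

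**Identifying the statistic.** We have $|a(N^*(\Lambda_k))-a(g_k)|\lesssim|u_k|$ and $\int(x-a)\omega\,d\nu=0$. On $\Omega$ we also have $\|u\|=\widetilde O(\epsilon_n)$. By Lemma C.3(c) and (3), the first term of (9) therefore equals
$$nv^\top I(\widehat\beta_n-\beta^*)-nv^\top I_K(\beta-\beta^*)+o_P(\sqrt n)+\widetilde O(n\epsilon_n^2).$$
Here $I_K\to I$ is the corresponding sum over the grid. The last remainder is $o(\sqrt n+M)$.

If $m\le1/3$, the second term of (9) is $\widetilde O(M)=o(\sqrt n)$, as is $MB_\beta$. If $m>1/3$, use (8) and $|\int\psi'dD|\le\mathrm{TV}(\psi')\|D\|_\infty$. Since $\psi\circ\Lambda^*=-v^\top H$, the braces in (9) converge to $v^\top IB_\beta$. In both cases,
$$\sqrt n\,\Sigma_n=nI(\widehat\beta_n-\beta^*+\mu B_\beta)-nI_K(\beta-\beta^*)+o_P(\sqrt n+M).$$
Solving for $\beta$ proves the theorem with $G_n=-I^{-1}\Sigma_n$. ∎

### A.4 Proof of Theorem 3.4

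Put $e(p)=p-N^*(\Lambda(p))$ and $\chi=(w\lambda^*)\circ N^*$. By (1), $e(p)$ lies between $D(y-)$ and $D(y)$ at $y=\Lambda(p)$. For $\psi$ supported in the range of $\Lambda^*$, (3) gives
$$
\begin{aligned}
U(\psi)=\mu\int\psi'dN+\int_0^1\psi(\Lambda(p))\Big\{&\chi(\Lambda(p))e(p)-(wH)(N^*(\Lambda(p)))^\top(\beta-\beta^*)\\
&+O\big(e(p)^2+|\beta-\beta^*|^2+1/K\big)\Big\}dp.
\end{aligned}\tag{10}
$$
Below, $\mathcal Y$ is any nondegenerate compact interval inside $(\Lambda^*(0),\Lambda^*(1))$.

**Step 1: whp, $\sup_{\mathcal Y}|D|\lesssim hn^{-c_1}$.** Since $1/3<m<1$, we can choose $c_1>0$ so that $s:=hn^{-c_1}\ge n^{c_1}\epsilon_n$. Then $h/\sqrt{ns^3}\le sn^{-c_1/2}$. Whp, each of $|\beta-\beta^*|$, $\|D\|_\infty^2$, $1/K$ and $\mu$ is at most $s$.

Let $y_j=js$. Consider tents with peak at a node $y_j$ near $\mathcal Y$, sides of length $s$ or $2s$, and support $E$. Lemma C.4 and (10) show that whp all of them satisfy
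$$\mu\int\psi'dN+\chi(y_j)\int_0^1\psi(\Lambda(p))\,(p-N^*(y_j))\,dp=O\big(s(N[E]+s)\big).\tag{11}$$

Let $j$ maximize $|D(y_j)|-\mathrm{dist}(y_j,\mathcal Y)^2$. Since $\|D\|_\infty\to0$, this node is within $o(1)$ of $\mathcal Y$. Put $A=|D(y_j)|$. By monotonicity between nodes, it suffices to show $A\lesssim s$. Suppose $D(y_j)=A$. The other case follows by exchanging left and right and reversing signs.

Put $\kappa_i=N(y_{i+1})-N(y_i)$ and $g=N^*+\mathrm{dist}(\cdot,\mathcal Y)^2$. The node $y_j$ maximizes $N-g$ among nodes. With $\bar\kappa=sg'(y_j)\asymp s$, we obtain
$$\kappa_{j-1}\ge\bar\kappa-Cs^2,\qquad\kappa_j+\kappa_{j+1}\le2\bar\kappa+Cs^2.\tag{12}$$
The choice of $j$ also gives $D(y_{j-1})\ge-A-Cs$.

For $i=1,2$, let $\psi_i$ be the tent with knots $y_{j-1},y_j,y_{j+i}$. By (12), the right side of (11) is $O(s\kappa_{j-1})$ for both. We split the $dp$-integral in (11) at $N(y_j)$.

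- On $(N(y_{j-1}),N(y_j)]$ both factors are nondecreasing. The second has mean $\frac12\{D(y_{j-1})+D(y_j)\}-O(s)\ge-Cs$. By Chebyshev's integral inequality, this part is at least $-Cs\kappa_{j-1}$.
- For $p>N(y_j)$, the second factor is at least $A$.

For $\psi_1$, (11) now gives $(\mu/s)(\kappa_{j-1}-\kappa_j)\le Cs\kappa_{j-1}$. Since $s^2=o(\mu)$, we get $\kappa_j\ge\kappa_{j-1}/2$.

For $\psi_2$, (12) gives $\int\psi_2'dN\ge-Cs$, and $\psi_2\ge1/2$ on $[y_j,y_{j+1}]$. Hence $A\kappa_j\lesssim s\kappa_{j-1}+\mu s$. It follows that $A\lesssim s$.

**Step 2: linearization.** For $y\in\mathcal Y$, evaluate $w,H,\lambda^*$ and $b=\sqrt{\mu/w}$ at $N^*(y)$. Put
$$\psi_y(x)=(e^{-|x-y|/b}-n^{-2})_+ .$$
Now let $A$ be the supremum of $|D|$ on its support. Step 1, applied to a slightly larger interval, gives $A\lesssim hn^{-c_1}$.

The derivative $\psi_y'$ jumps by $-2/b$ at $y$. Elsewhere $\psi_y''=b^{-2}\psi_y$, up to a measure of total mass $\widetilde O(n^{-2}/h)$. Integration by parts gives
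$$\mu\int\psi_y'dN=2bwD(y)-w\int\psi_yD\,dx-2b\mu N^{*\prime\prime}(y)+o(h\mu).$$

The integral of $e$ over cell $k$ equals the jump of $D^2/2$ at $\Lambda_k$. The continuous part of $d(D^2/2)$ is $-D\,dN^*$. With $f=\psi_y\chi$, this yields
$$\int_0^1f(\Lambda(p))e(p)\,dp=\int fD\,dN^*-\frac12\int f'D^2dx=w\int\psi_yD\,dx+O(h^2A+A^2).$$
Also, $\int\psi_y\,(wH)\circ N^*\,dN=2bwH/\lambda^*+o(h)$ and $\int\psi_y\,dN=O(h)$. On substituting in (10), the terms $w\int\psi_yD$ cancel, leaving
$$
\begin{aligned}
\frac{U(\psi_y)}{2bw}={}&D(y)-\frac{\mu N^{*\prime\prime}(y)}w-\frac{H^\top(\beta-\beta^*)}{\lambda^*}\\
&+O\Big(\frac{A^2}h+hA+\frac1K\Big)+o(\mu+|\beta-\beta^*|).
\end{aligned}\tag{13}
$$

Put $\varsigma=\sigma_n+\mu$, and note that $\sigma_n\asymp(nh)^{-1/2}$. The ratios $\varsigma/h$, $K^{-1}/\sigma_n$ and $n^{-1/2}/\sigma_n$ are polynomially small. Lemma C.4 with $s=h$ bounds the left side of (13) by $\widetilde O(\sigma_n)$ for all $y\in\mathcal Y\cap n^{-1}\mathbb Z$. Theorem 3.3 gives $|\beta-\beta^*|=O_P(\varsigma)$.

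Thus a bound $A\lesssim hn^{-c_1}$ on one interval improves to $\widetilde O(\varsigma)+n^{-c}A$ on any fixed interval in its interior. Passing from $n^{-1}\mathbb Z$ to all $y$ costs only $O(1/n)$, by monotonicity. Finitely many iterations give $\sup_{\mathcal Y}|D|=\widetilde O(\varsigma)$ whp. Both remainders in (13) are therefore $o_P(\varsigma)$.

**Step 3: the Gaussian limit.** Let $y_0=\Lambda^*(p_0)$ be interior to $\mathcal Y$, and let $y_n=y_0+O(\varsigma)$ be deterministic. Put $\psi=\psi_{y_n}$, $V=2nbw/\lambda^*$ and
$$\Sigma=M\int\psi'dN+\sum_i\psi(\Lambda(P_i))\,\partial_yl(\Lambda(P_i),\beta;Z_i).$$
Apply Lemma C.1 with $v=0$ and $t=\tau/\sqrt V$, for fixed $\tau\in\mathbb R$. Let
$$\Omega=\{\sup\nolimits_{\mathcal Y}|D|\le hn^{-c},\ |\beta-\beta^*|\le n^{-c}\},$$
with $c$ small. The map $\mathcal T_t$ moves each $\Lambda_k$ by at most $|t|=o(hn^{-c})$ and preserves $\mathcal Y$. So $\Omega$ and $\mathcal T_t\Omega$ both hold whp. On $\Omega$,
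$$\mathcal L_t=t\Sigma-\frac{t^2}2\Big\{M\int\psi'^2dN-\sum_i\psi(\Lambda(P_i))^2\partial_y^2l\Big\}+\widetilde O\big((nh^3)^{-1/2}\big).$$

The two terms in braces contribute equally.

- Since $\mathrm{TV}(\psi'^2)\lesssim h^{-2}$, replacing $N$ by $N^*$ in the first term costs $o(V)$. That term is therefore $(1+o(1))M/(b\lambda^*)=(1+o(1))V/2$.
- The sum has $\widetilde O(nh)$ nonzero terms, and each changes by $O(n^{-c})$ when $\theta$ is replaced by $\theta^*$. By Chebyshev's inequality, minus the sum equals $(1+o_P(1))\,n\int_0^1\psi(\Lambda^*(p))^2w(p)\,dp=(1+o_P(1))V/2$.

Hence $\Sigma/\sqrt V\Rightarrow\mathcal N(0,1)$ given the data.

Lemma C.3(c) gives
$$\Sigma=nU(\psi)+\sum_i\psi(\Lambda^*(P_i))\frac{\xi_i}{\Lambda^*(P_i)}+o_P(\sqrt V).$$
Since $\|\psi_{y_n}-\psi_{y_0}\|_\infty\lesssim\varsigma/h$, a variance bound shows that this sum is $\sqrt{V/2}\,W_n+o_P(\sqrt V)$. Its terms are bounded, centered and independent, with total variance $(1+o(1))V/2$. Thus $W_n\Rightarrow\mathcal N(0,1)$.

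We have $N^{*\prime\prime}=-\lambda^{*\prime}/\lambda^{*3}$ and $\lambda^*\sqrt V/(2nbw)=(1+o(1))\sigma_n$. Equation (13) and Theorem 3.3 now give
$$-\lambda^*(p_0)D(y_n)=\mu B+\sigma_n\big(W_n/\sqrt2-\Sigma/\sqrt V\big)+o_P(\varsigma).\tag{14}$$

By (1), the event $\Lambda(p_0)\le y_n$ is the event that the left side of (14) is at most $(1+o(1))(y_n-y_0)$. If $m\le3/5$, then $\mu=O(\sigma_n)$, and $y_n=y_0+\mu B+x\sigma_n$ gives (i) for each $x$. Monotonicity and tightness of $W_n$ make the convergence uniform. If $m>3/5$, then $\sigma_n=o(\mu)$, and $y_n=y_0+(B\pm x)\mu$ gives (ii). ∎

## B Proof of Theorem 4.1

Fix a small $x>0$ and let $\mathcal A=\{\max_k|\Lambda_k-g_k/r|>x\}$. The Chernoff and Doob inequalities give $\Pi(\mathcal A)\le2e^{-c_xM}$ for some $c_x>0$.

Put $\eta=1\wedge c_x/(8r)$. For large $K$, the event $\{\eta\le\Delta_1\le2\eta,\ \Lambda_K-\Lambda_1\le2/r\}$ has prior probability at least $e^{-2r\eta M}$. On this event, both responses have probability at least a constant $c'>0$, for every price, context and $\beta\in\mathcal B$. The likelihood never exceeds one. For *any* data set of size $n\le cM$, with $c$ small, it follows that
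$$\Pi(\mathcal A\mid\text{data})\le2e^{-c_xM+2r\eta M}(c')^{-n}\le2e^{-c_xM/2}.$$

The posterior mean of $e^{-\Lambda_k}$ is then within $2x$ of $e^{-g_k/r}$ for every $k$. If $|X|\le x$, the estimated revenue is uniformly within $Cx$ of $(p_{\min}+p)e^{-p/r}$, whatever the estimate of $\beta$. For $x$ small and $K$ large, the greedy price is therefore close to $p^\circ$. By continuity and the hypothesis, it incurs regret at least a constant $c''>0$.

Take the last epoch whose length is at most $\min(cM,T/2)$. It ends by time $T$, has length of order $T^\gamma$, and uses at most $cM$ observations for estimation. Given the earlier epochs, its rounds are independent. Each is greedy and has $|X|\le x$ with probability at least $\nu(|X|\le x)/2>0$. Regret is nonnegative in every round, so a Chernoff bound completes the proof. ∎

## C Technical Lemmas

**Lemma C.1 (Change of variables).** *Let $\psi$ be Lipschitz on $[0,\infty)$, with $\psi(0)=0$ and $\mathrm{TV}(\psi')<\infty$. For $|t|\|\psi'\|_\infty\le1/2$ and $v\in\mathbb R^d$, put*
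$$\mathcal T_t\theta=\big((\Lambda_k+t\psi(\Lambda_k))_k,\ \beta+tv\big).$$
*There is a function $\mathcal L_t$ such that $\mathbb E[e^{\mathcal L_t}1_\Omega\mid\text{data}]=\Pi(\mathcal T_t\Omega\mid\text{data})$ for every measurable set $\Omega$ of parameters. With $\pi_\beta$ the prior density of $\beta$,*
$$
\begin{aligned}
\mathcal L_t={}&\ell_n(\mathcal T_t\theta)-\ell_n(\theta)+M\int\log(1+t\psi')\,dN-trM\psi(\Lambda_K)\\
&+\log\frac{\pi_\beta(\beta+tv)}{\pi_\beta(\beta)}+O(|t|\,\mathrm{TV}(\psi')).
\end{aligned}
$$

*Proof.* The map is a bi-Lipschitz bijection of $\{0<\Lambda_1<\dots<\Lambda_K\}\times\mathbb R^d$, with Jacobian $\prod_k(1+t\psi'(\Lambda_k))$. Let $e^{\mathcal L_t}$ be this Jacobian times the ratio of the posterior densities at $\mathcal T_t\theta$ and $\theta$. The identity is then the change of variables formula.

The prior density of $\Lambda$ is proportional to $e^{-rM\Lambda_K}\prod_k\Delta_k^{\alpha-1}$. The map multiplies $\Delta_k$ by $1+t\bar\psi_k'$, where $\bar\psi'_k$ is the average of $\psi'$ on $[\Lambda_{k-1},\Lambda_k]$. These intervals have disjoint interiors, so $\sum_k|\bar\psi_k'-\psi'(\Lambda_k)|\le\mathrm{TV}(\psi')$. Since $\alpha$ is bounded, the expansion follows. ∎

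*Remark.* Suppose that $\Omega$ holds whp. Suppose also that for each $v$ there is such a map for which $\mathcal T_t\Omega$ holds whp and $\mathcal L_t=v^\top\Sigma-\frac12v^\top Jv+o_P(1)$ uniformly on $\Omega$. Then $\mathbb E[e^{v^\top\Sigma}1_\Omega\mid\text{data}]\to e^{v^\top Jv/2}$ in probability. The continuity theorem for Laplace transforms, applied along subsequences, gives $\Sigma\Rightarrow\mathcal N(0,J)$ given the data.

**Lemma C.2.** *Whp, $\Lambda_K\lesssim\log n$.*

*Proof.* Apply Lemma C.1 with $\psi(y)=(y-C_0\log n)_+$, $t=-1/2$ and $v=0$. Log-likelihood terms with $Y_i=1$ do not decrease. For large $C_0$, each other term decreases by at most $1/n$. Hence
$$\mathcal L_t\ge-C-M\log2+rM\psi(\Lambda_K)/2.$$
Markov's inequality gives $\mathcal L_t\le\log n$ whp. The claim follows because $M\gtrsim1$. ∎

**Lemma C.3.** *Let $\varphi$ be Lipschitz on $[0,\infty)$, vanish off a closed interval $E$ (possibly unbounded), and satisfy $\|\varphi\|_\infty+\mathrm{TV}(\varphi)\le C$. Let $F_\theta(Z)=\varphi(\Lambda(P))\,\xi(\Lambda(P),\beta;Z)$, possibly multiplied by a coordinate of $X$. Put $\mathbb GF=\sum_iF(Z_i)-n\mathbb E_ZF$. Whp, the following hold uniformly over $\varphi$, $E$ and all $\theta$ with $\Lambda_K\le\log^2n$.*

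*(a) Every interval of length $x$ contains $\widetilde O(n(x+1/K))$ of the $P_i$.*

*(b) $\mathbb GF_\theta=\widetilde O\big(\sqrt{n(N[E]+1/K)}\big)$.*

*(c) $\mathbb GF_\theta-\sum_iF_{\theta^*}(Z_i)=\widetilde O\big(\sqrt{n(\sup_E|D|+1/K)}+|\beta-\beta^*|\sqrt{n(N^*[E]+1/K)}\big)$.*

*Proof.* Let $f$ be $1$, $\xi$ or a partial derivative of $\xi$ of order at most two, possibly multiplied by a coordinate of $X$. Apply Bernstein's inequality to the $O(K^2)$ grid intervals $\mathcal I$ and to an $n^{-2}$-net of $[0,\log^2n]\times\mathcal B$. Since $K\lesssim n$, whp
$$\mathbb G\big[f(y,\beta;Z)1\{P\in\mathcal I\}\big]=\widetilde O\big(\sqrt{n(|\mathcal I|+1/K)}\big)\tag{15}$$
uniformly in $\mathcal I$, $y$ and $\beta$. The choice $f=1$ gives (a).

Write $E=[y_1,y_2]$ and $F(y)=\varphi(y)\xi(y,\beta;Z)$. By (1),
$$F(\Lambda(P))=F(y_1)1\{P\le N(y_2)\}+\int_EF'(y)\,1\{N(y)<P\le N(y_2)\}\,dy .$$
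Here $F(y_1)=0$ unless $y_1=0$, and the integrand vanishes for $y>\log^2n$. Integrating (15) gives (b). Similarly,
$$F(\Lambda(P))-F(\Lambda^*(P))=\int_EF'(y)\big[1\{P\le N^*(y)\}-1\{P\le N(y)\}\big]dy ,$$
which gives the first term in (c). For the second term, apply the proof of (b) to $\Lambda^*$ and $\partial_\beta\xi$, and integrate from $\beta^*$ to $\beta$. Finally, $\mathbb E_ZF_{\theta^*}=0$. ∎

**Lemma C.4 (Approximate stationarity).** *Let $m>1/3$ and $n^{-1/3}\le s\lesssim h$. Fix a deterministic family of $O(n)$ Lipschitz functions $0\le\psi\le1$. Suppose that each is supported in an interval $E\subset[\Lambda^*(0)/2,\Lambda^*(1)]$ and satisfies $\mathrm{TV}(\psi)\le C$ and $\mathrm{TV}(\psi')\le C/s$. Whp, every member with $\Lambda_K>\sup E$ satisfies*
$$U(\psi)=\widetilde O\Big(\frac hs\sqrt{\frac{N[E]+s}n}\Big).$$

*Proof.* Use Lemma C.1 with $v=0$. By Markov's inequality and a union bound, whp $\mathcal L_t\le3\log n$ for every member and every $t=\pm2^{-j}$ with $1/n\le|t|\le cs$.

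Put $\kappa=N[E]+s$. The map $\mathcal T_t$ preserves $E$, on which $\partial_y^2l$ is bounded. We also have $\|\psi'\|_\infty\lesssim1/s$, $1/K\lesssim s$ and $n\lesssim M/s^2$. Taylor's formula and Lemmas C.2 and C.3 therefore give
$$\mathcal L_t=ntU(\psi)+\widetilde O\big(|t|\sqrt{n\kappa}+|t|/s+t^2M\kappa/s^2\big).$$
Choose $t$ with the sign of $U(\psi)$ and $|t|\asymp s/\sqrt{M\kappa}$. This value is in the permitted range, because $Ms\to\infty$ and $s/\sqrt{M\kappa}\gtrsim n^{-5/6}$. We obtain $n|U(\psi)|=\widetilde O(\sqrt{M\kappa}/s)$, which is the claim. ∎
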